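# Must Agents Who Cannot Be Fooled Have Rational Expectations?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits a subjective model to the long-run distribution of $n$ finite-valued variables by maximum likelihood. The model is an arbitrary closed set of full-support distributions. The agent cannot be fooled with $k$ signals if, for every full-support objective distribution, his probability forecasts of individual variables given at most $k$ others are correct on average. I characterize all models with this property, for every $k$. When $k<n$, the property forces *rational expectations*, realization by realization, given any $k-1$ signals, unless the agent's belief splits the variables into independent blocks or lumps values of a variable into one category. The characterization covers these cases as well. When $n\ge 3$, a model that contains even one belief of neither kind can be fooled with two signals if it restricts pairwise distributions in any way. I also show that a causal model with unrestricted hidden variables is immune with one signal, for all finite ranges of the observed variables, if and only if it is equivalent to a perfect graph without hidden variables.

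## 1 Introduction

A standard defense of rational expectations is that people do not keep erring in the same direction. Sargent (2003) explains the concept by appeal to Lincoln's remark about fooling all of the people all of the time. The defense seems much weaker than the postulate. It asks that forecast errors average out, whereas rational expectations require every conditional forecast to be right.

Spiegler (2020) showed that the two do differ. His agent fits a directed acyclic graph (DAG) to long-run data, observes one variable and forecasts the others. The forecasts are always correct on average if and only if the DAG is *perfect*, meaning that any two parents of a node are adjacent. A perfect DAG can be as sparse as a chain, and it can distort correlations badly. Spiegler also found that this protection may fail when the agent observes several variables.

How wrong, then, can an agent be if nobody can systematically fool him? DAGs give only a partial answer. Forecasters also use latent factors, functional forms, calibrated parameters and sign restrictions. Some such model might be parsimonious and yet unbiased whichever variables the agent happens to see.

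This paper answers the question for all closed models of finite-valued variables that are fitted by likelihood. Apart from explicitly described exceptions, the distance between unbiasedness and rational expectations is *one variable*. An agent who is always right on average with $k$ signals is exactly right with $k-1$.

*Example 1.1: Repairing an inflation forecast*

There are three variables with values in $\{0,1\}$: a policy action $a$, inflation $\pi$ and a market indicator $s$. A forecaster entertains beliefs of the form

$$q(a,\pi,s)\propto\exp(\alpha_1a+\alpha_2\pi+\alpha_3s+\beta_1a\pi+\beta_2\pi s+\beta_3as).\tag{1}$$

He believes in the chain $a\to\pi\to s$, so he sets $\beta_3=0$. He calibrates $\beta_1=\beta_2=\log3$ and estimates only the $\alpha$'s. His fitted belief matches the three true marginals. Therefore, although he never measures a correlation, he cannot be fooled when he observes one variable.

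Now let him observe both $a$ and $s$. Suppose the objective distribution $p$ has $p(a=1)=p(s=1)=0.7$ and $p(\pi=1)=0.8$. The fitted $\alpha$'s are zero, and his inflation forecast is $\frac12$, $\frac34$ or $\frac9{10}$ according to whether $a+s$ is $0$, $1$ or $2$. Its average is

$$0.85-0.1\,p(a=s=1).$$

He systematically underestimates inflation whenever $p(a=s=1)>0.5$. Under an expectational Phillips curve, this raises average output.

The forecaster can remove the bias by estimating $\beta_3$. But when $\beta_3\ne0$, his forecast of $s$ is typically not additive in $a$ and $\pi$. Its average then depends on a correlation that he has not measured. To remove this new bias he estimates $\beta_1$, and for the same reason $\beta_2$. At this point he has all pairwise distributions right, and so he has rational expectations given any single variable.

A cleverer repair might seem possible, perhaps through nonlinear restrictions on the parameters. The main result rules this out. Every closed model that contains the initial fitted belief and cannot be fooled with two signals contains the entire family (1).

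*Overview of the results*

Section 2 presents the framework. In Section 3, I associate two objects with each belief. Its *blocks* are the smallest groups of variables that it treats as mutually independent. Its *categories* pool the values of a variable that carry the same information about the other variables.

Theorem 1 states that a model cannot be fooled with $k$ signals if and only if every fitted belief gets two things right. The first is the marginal of each variable. The second is the joint distribution of the categories of any $k$ or fewer variables that form a proper subset of a block. The theorem also gives an equivalent condition on the model alone. It assumes no smoothness, convexity or graphical structure.

Section 4 applies the theorem to factor models, sign restrictions and causal models with hidden variables. Section 5 extends it to point estimates, under a genericity condition on the values of the variables, and shows that its main implication survives small biases.

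## 2 The Model

Let $N=\{1,\dots,n\}$. The variable $x_i$ takes values in a finite set $X_i\subset\mathbb R$ with at least two elements. For $A\subseteq N$, write $x_A=(x_i)_{i\in A}$ and $X_A=\prod_{i\in A}X_i$. Let $\Delta$ be the set of full-support distributions on $X=X_N$. The objective distribution is $p\in\Delta$.

A *model* is a nonempty set $M\subseteq\Delta$ that is closed relative to $\Delta$. A belief $q\in M$ is a *best fit* to $p$ if it maximizes $E_p\log q$ over $M$. Equivalently, it minimizes the Kullback–Leibler divergence $\mathrm{KL}(p\|q)$. A best fit exists, because the sets $\{q\in\Delta:E_p\log q\ge c\}$ are compact.

This is the usual description of the long-run beliefs of a misspecified Bayesian (Berk (1966), Esponda and Pouzo (2016)). If $M$ consists of the distributions that factorize according to a DAG with parent sets $R(i)$, the best fit is $\prod_ip(x_i\mid x_{R(i)})$, as in Spiegler (2016, 2020).

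An agent with belief $q$ who observes $x_A$ estimates a function $f$ by $E_q(f\mid x_A)$. His *bias* is

$$b(p,q;f,A)=E_p\big[E_q(f\mid x_A)\big]-E_pf.$$

**Definition 1** *A model is $k$-unbiased if $b(p,q;f,A)=0$ for every $p\in\Delta$, every best fit $q$ to $p$, every function $f$ of a single variable, and every $A$ with $0\le|A|\le k$. Otherwise, it can be fooled with $k$ signals.*

Equivalently, the agent's forecast of the probability of each event $\{x_i=s\}$ is correct on average. Spiegler (2020) considers only the point estimates $f=x_i$. This makes no difference when the variables are binary. Nor does it matter when the model is invariant to permuting each variable's values, as every DAG is, because the permuted versions of $x_i$ and the constants span all functions of $x_i$. Section 5.1 treats point estimates in other models.

*Comment: Ties and small misspecification*

If $q$ is a best fit to $p$, then it is the *unique* best fit to $\varepsilon p+(1-\varepsilon)q$ for every $\varepsilon\in(0,1)$. The bias at this mixture is $\varepsilon$ times the original bias. Therefore, tie-breaking plays no role in Definition 1. Moreover, a model that can be fooled at all can be fooled by distributions arbitrarily close to it.

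## 3 General Results

For $q\in\Delta$ and $h:X\to\mathbb R$, the *tilt* of $q$ by $h$ is

$$q^h(x)=\frac{q(x)e^{h(x)}}{E_qe^h}.$$

Note that $(q^g)^h=q^{g+h}$. Let $L_k$ be the linear span of the functions that depend on at most $k$ variables. The members of $L_1$ are called *additive*.

### 3.1 Blocks and Categories

Say that $i$ and $j$ are *linked* under $q$ if $x_i$ and $x_j$ are dependent conditional on all other variables. This means that some log odds ratio between them is nonzero, at some realization of the others. The *blocks* of $q$ are the connected components of the resulting graph. Under full support, $x_C$ is independent of $x_{N-C}$ if and only if no link leaves $C$. The blocks are thus the finest partition of $N$ into mutually independent groups.

Two values $s,s'\in X_i$ belong to the same *category* under $q$ if

$$q(x_{-i}\mid x_i=s)\equiv q(x_{-i}\mid x_i=s').$$

Let $c_i$ denote the category of $x_i$. The ratio $q(x)/\prod_iq(x_i)$ depends on each $x_i$ only through $c_i$. Hence

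$$q(x)=\prod_{\text{blocks }B}q(c_B)\prod_{i\in N}q(x_i\mid c_i).\tag{2}$$

**Definition 2** *A belief is irreducible if it has a single block and all of its categories are singletons.*

When $n\ge2$, the irreducible beliefs form an open set of full measure. They can be very sparse: the chain in Example 1.1 is irreducible. Blocks and categories are attributes of a belief, and they may vary within a model.

### 3.2 The Characterization

Let $\mathcal A_k(q)$ be the collection of sets $A$ such that $|A|\le k$ and $A$ is a *proper* subset of a block of $q$.

**Theorem 1** *For every model $M$ and every $k\ge1$, the following are equivalent.*

*(i) $M$ is $k$-unbiased.*

*(ii) If $q\in M$, then $q^h\in M$ for every $h$ of the form*

$$h(x)=\sum_{i\in N}u_i(x_i)+\sum_{A\in\mathcal A_k(q)}h_A(c_A).\tag{3}$$

*(iii) If $q$ is a best fit to $p\in\Delta$, then $q(x_i)\equiv p(x_i)$ for every $i$, and $q(c_A)\equiv p(c_A)$ for every $A\in\mathcal A_k(q)$.*

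*In (ii) and (iii), the categories are those of $q$.*

**Proof that (ii) implies (iii) and (iii) implies (i).** Assume (ii), let $q$ be a best fit to $p$, and let $h$ have the form (3). Then $t\mapsto E_p\log q^{th}$ is maximized at $t=0$. The first-order condition is $E_ph=E_qh$, which gives (iii).

Now assume (iii), and let $f$ be a function of $x_i$. If $i\in A$, there is no bias. Otherwise, let $B$ be the block of $i$. By (2), $E_q(f\mid x_A)$ is a function of $c_{A\cap B}$, and $A\cap B\in\mathcal A_k(q)$. Therefore,

$$E_p[E_q(f\mid x_A)]=E_q[E_q(f\mid x_A)]=E_qf=E_pf.\qquad\blacksquare$$

The substance of the theorem is that (i) implies (ii). I outline the argument in Section 3.3 and give it in full in the Appendix. Its main consequence is the following.

**Corollary 1** *Let $1\le k<n$ and let $M$ be $k$-unbiased. If $q$ is an irreducible best fit to $p$, then*

$$q(x_i\mid x_A)\equiv p(x_i\mid x_A)\quad\text{for every } i \text{ and every } A \text{ with } |A|\le k-1.\tag{4}$$

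*Conversely, a model whose best fits always satisfy (4) is $k$-unbiased.*

**Proof.** By the chain rule, (4) holds if and only if $q$ and $p$ have the same marginal on every set of at most $k$ variables. This implies the equalities in (iii), and it is equivalent to them when $q$ is irreducible. ∎

For $k=1$, rational expectations with no signal simply mean correct marginals. This is the property of perfect DAGs behind Spiegler's result. For $k=2$, an agent with an irreducible belief must already get every single-signal forecast exactly right. A principal who reveals one variable to him faces rational forecasts, even if her payoff is nonlinear in those forecasts.

The theorem also describes forecasts when the belief is reducible. Let $B$ be the block of $i\notin A$, and suppose that $(A\cap B)\cup\{i\}\in\mathcal A_k(q)$. By (2) and (iii),

$$q(x_i\mid x_A)=p(c_i\mid c_{A\cap B})\,p(x_i\mid c_i).\tag{5}$$

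The agent discards the signals outside the block and coarsens the remaining variables into categories. From then on, he uses the true frequencies.

The next corollary needs only one irreducible member of the model, which need not be the fitted one.

**Corollary 2** *Let $1\le k<n$. Suppose that $M$ is $k$-unbiased and contains an irreducible belief. Then, for every $p\in\Delta$, some member of $M$ agrees with $p$ on all $k$-variable marginals simultaneously. Moreover, $M$ contains an exponential family of dimension*

$$\sum_{1\le|A|\le k}\ \prod_{i\in A}(|X_i|-1).$$

**Proof.** If $q\in M$ is irreducible, then $M$ contains $\{q^h:h\in L_k\}$. This family has the stated dimension and is itself a model. By the first-order condition, its best fit to $p$ matches the expectation of every function in $L_k$. ∎

For instance, with $n$ binary variables and $k=n-1$, such a model needs at least $2^n-2$ parameters. The unrestricted model has $2^n-1$.

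*Comment: The errors that survive*

Theorem 1 leaves room for three kinds of error, and all of them occur. The first two are neglect of correlation between blocks and coarse categorization. Fix any partition of the variables and any partitions of their values. The set of all beliefs of the corresponding form (2) satisfies (ii) for every $k$.

The third is a wrong view of interactions that involve more than $k$ variables or an entire block. For any $q\in\Delta$ and $k<n$, the model $\{q^h:h\in L_k\}$ is $k$-unbiased. Its best fit depends only on the $k$-variable marginals of $p$. Thus, $k-1$ cannot be replaced with $k$ in (4).

### 3.3 Why Unbiasedness Propagates

The theorem cannot be proved by examining one belief at a time. Suppose there are three variables with 100 values each, and $k=2$. Given an irreducible $q$, unbiasedness imposes at most 1,188 linear equations on $p$, whereas (iii) consists of 29,700 independent ones. The additional restrictions arise because the *other* beliefs in the model must be unbiased too.

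The proof has three stages. First, if best fits always satisfy a moment condition, the model must be closed under a corresponding deformation. Here, it must be closed under additive tilts and under tilts by the agent's own forecasts.

Second, these tilts can be combined. After an additive tilt, a conditional forecast is a ratio of polynomials in the tilting weights. Unique factorization separates the realizations of $x_A$ that induce different conditional beliefs. As a result, the model must allow the probabilities of these realizations to be adjusted separately.

Third, such adjustments create new dependencies, which require further adjustments, as in Example 1.1. I show that in a block of three or more variables, this process can stop only when all the tilts in (3) are available.

## 4 Two Applications

### 4.1 Parsimonious Forecasters

Consider two familiar ways of disciplining a forecast. The *$d$-regime model* attributes all comovement to an unobserved state with $d$ values. It consists of the members of $\Delta$ that are mixtures of $d$ product distributions. The *affiliation model* imposes only sign restrictions. It consists of all $q\in\Delta$ for which $\log q$ is supermodular.

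**Proposition 1** *Let $n\ge3$. The affiliation model is 1-unbiased, but it can be fooled with two signals. The same is true of the $d$-regime model when $2\le d<\min\{|X_1|,|X_2|\}$.*

**Proof.** Both models are closed under additive tilts, so they are 1-unbiased.

The affiliation model contains the irreducible belief $q\propto\exp(\sum_{i<j}x_ix_j)$. It does not contain the tilt of $q$ by $-2x_1x_2$, so it violates (ii) for $k=2$.

The $d$-regime model contains $\frac12\prod_i\mu_i+\frac12\prod_i\nu_i$, where $\mu_i$ and $\nu_i$ have full support and $\mu_i/\nu_i$ is one-to-one. Distinct values of $x_i$ induce distinct posteriors over the regime, and hence distinct beliefs about every other variable. This belief is therefore irreducible. Yet the probability table of $(x_1,x_2)$ has rank at most $d$ throughout the model. By Corollary 2, the model is not 2-unbiased. ∎

### 4.2 Causal Models with Hidden Variables

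Causal narratives often invoke variables that nobody measures, such as ability or market sentiment. Let $R$ be a DAG whose nodes are $N$ and finitely many hidden nodes. The hidden variables may have any finite ranges. Let $\bar M(R)$ be the closure of the set of marginals on $X$ of distributions that factorize according to $R$. The agent's model is $M(R)=\bar M(R)\cap\Delta$.

The factorization formula no longer delivers the best fit, but condition (ii) does not require us to compute it.

**Proposition 2** *$M(R)$ is 1-unbiased for all finite ranges $X_1,\dots,X_n$ if and only if there is a perfect DAG $R'$ on $N$, without hidden nodes, such that $M(R)=M(R')$ for all such ranges. It is 2-unbiased for all ranges if and only if, in addition, $R'$ is a disjoint union of cliques.*

Thus, unrestricted hidden variables add nothing to the list of immune causal models. For example, take the instrumental-variable model $1\to2\to3$ with a hidden common cause of $2$ and $3$. It implies no conditional independence among the observed variables, but it does imply inequality restrictions (Pearl (1995)). It is therefore equivalent to no DAG on $N$, and for some ranges it can be fooled with one signal. The $d$-regime model escapes this conclusion because it bounds the range of its hidden variable.

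## 5 Extensions

### 5.1 Point Estimates

Say that $M$ is *$k$-unbiased in means* if Definition 1 holds for the functions $f=x_i$. Call $X_i$ *incommensurate* if the positive differences $s-\min X_i$, $s\in X_i$, are linearly independent over the rationals. Every two-point set is incommensurate, and so is almost every set of any given finite size. The condition does not involve the model.

**Proposition 3** *Suppose that $k\ge2$ and every $X_i$ is incommensurate. Then Theorem 1 holds with three changes: in (i), $M$ is $k$-unbiased in means; in (ii), each $u_i$ is linear; and in (iii), $q(x_i)\equiv p(x_i)$ is replaced with $E_qx_i=E_px_i$. In particular, Corollaries 1 and 2 hold for such models.*

Some condition on the values is needed. Let $X_i=\{0,1,2,3\}$ and write $x_i=y_i+2z_i$ with $y_i,z_i\in\{0,1\}$. Suppose the agent assumes only that the vectors $y$ and $z$ are independent. His best fit is $p(y)p(z)$, and his point estimate $E_p(y_i\mid y_A)+2E_p(z_i\mid z_A)$ is always unbiased. Yet for almost every $p$, his belief is irreducible and has wrong marginals.

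### 5.2 Small Biases

Say that $M$ is *$(k,\varepsilon)$-unbiased* if $|b(p,q;f,A)|\le\varepsilon$ for every $p$, every best fit $q$, every indicator $f$ of an event $\{x_i=s\}$, and every $A$ with $|A|\le k$.

**Proposition 4** *Fix $X$, an integer $1\le k<n$, a compact set $Q$ of irreducible beliefs, and $\delta>0$. There is $\varepsilon>0$ with the following property. In every $(k,\varepsilon)$-unbiased model, if $q\in Q$ is a best fit to $p$, then $|q(x_A)-p(x_A)|\le\delta$ for all $x_A$ with $|A|\le k$.*

The same $\varepsilon$ works for all models, however irregular they are.

## 6 Related Literature

The question and the notion of systematic fooling are due to Spiegler (2020). He characterizes the immune DAGs for one signal, studies several signals for perfect DAGs, and shows that point estimates are unbiased under every DAG when the objective distribution is Gaussian. The step from (iii) to (i) above is his iterated-expectations argument. Eliaz, Spiegler and Weiss (2021) show that recursive models that preserve means and variances can generate almost perfect false correlations. By Corollary 1, an irreducible fitted belief over three or more finite-valued variables has no false pairwise correlations once the model is 2-unbiased. Ambuehl, Bhui and Thysen (2026) survey this literature.

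Coarse categories and neglected correlations are primitives in Jehiel (2005) and Eyster and Rabin (2005). Here, forecasts of the related form (5) are derived from unbiasedness.

In statistics, it is classical that fitted log-linear models reproduce the corresponding marginals (Birch (1963)). That is the step from (ii) to (iii). Recovering a family of distributions from a property of its maximum-likelihood estimator goes back to Gauss; see Duerinckx, Ley and Swan (2014). Błasiok et al. (2023) relate the calibration of a single predictor to its optimality under post-processing. The case $k=1$ of Theorem 1 is close in spirit to these results. The main contribution is the classification for $k\ge2$, where forecasts of different variables constrain one another because they come from one joint belief. I know of no earlier result of this kind.

Several tools are borrowed. Lemma 1 adapts the flow-invariance theorem of Bony (1969) and Brezis (1970), with Kullback–Leibler divergence in place of distance. Conjugating one flow by another is a standard device in control theory (Sussmann (1973)). Proposition 2 uses the reduction of hidden-variable DAGs in Evans (2016). Its guess-and-select construction resembles the detection loophole of Pearle (1970), and its use of nearly constant variables follows an idea in Evans (2012). Evans (2023) determines when a hidden-variable model equals that of some DAG without hidden variables.

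## 7 Conclusion

An agent who cannot be fooled with one signal may know nothing about correlations. With more signals, the same requirement becomes very demanding. Unless the agent treats groups of variables as unrelated or distinct values as interchangeable, being right on average with $k<n$ signals means having rational expectations with $k-1$. To this extent, the informal defense of rational expectations does deliver the postulate.

The argument relies on likelihood fitting, finite ranges and unbiasedness for all full-support objective distributions. A particular principal may be unable to bring about the distribution that fools a given agent. The classification also remains open for point estimates of commensurate or continuous variables, where the example of Section 5.1 and the Gaussian case supply further exceptions.

## Appendix: Proofs

### Theorem 1

It remains to show that (i) implies (ii). I use four lemmas.

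**Lemma 1** *Let $q\mapsto g_q\in\mathbb R^X$ be a smooth map on $\Delta$ with $E_qg_q=0$. Suppose that $E_pg_q=0$ whenever $q$ is a best fit to $p$. If $(r_t)_{t\in\mathbb R}$ is a smooth curve in $\Delta$ with $r_0\in M$ and $\frac{d}{dt}\log r_t=g_{r_t}$, then $r_t\in M$ for all $t$.*

**Proof.** Fix $T>0$, and let $d(t)=\min_{q\in M}\mathrm{KL}(r_t\|q)$ for $|t|\le T$. On this interval, $r_t$ is bounded away from zero and $d(t)\le\mathrm{KL}(r_t\|r_0)$ is bounded. Hence, some compact convex subset of $\Delta$ contains all the $r_t$ and all their best fits. In particular, $d$ is a minimum of uniformly Lipschitz functions, and so it is Lipschitz.

Let $t$ be an interior point at which $d$ is differentiable. Write $r=r_t$, and let $q$ be a best fit to $r$. The function $\tau\mapsto\mathrm{KL}(r_\tau\|q)$ lies weakly above $d$ and touches it at $t$. Therefore,

$$d'(t)=\sum_xr(x)g_r(x)\log\frac{r(x)}{q(x)}=\sum_xg_q(x)\big(r(x)-q(x)\big)+O(\|r-q\|^2),$$

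where the error bound is uniform on the compact set. The last sum is $E_rg_q-E_qg_q=0$. By Pinsker's inequality, $|d'(t)|\le Cd(t)$ almost everywhere, for some constant $C$. Since $d(0)=0$, Gronwall's inequality gives $d\equiv0$. ∎

Given a linear space $V$ of functions on $X$, let $W_A(q)$ be the span of the functions $E_{q^u}(f\mid x_A)$ over all $u,f\in V$. For Theorem 1, $V=L_1$.

**Lemma 2** *Suppose that best fits have zero bias for all $f\in V$ and $|A|\le k$. If $q\in M$, then $q^h\in M$ for every $h\in V$, and for every $h\in W_A(q)$ with $|A|\le k$.*

**Proof.** For $u\in V$, apply Lemma 1 to $g_q=u-E_qu$ and the curve $q^{tu}$. Its hypothesis is unbiasedness for $A=\varnothing$. This proves the first claim.

Next, for $f\in V$, let $g_q=E_q(f\mid x_A)-E_qf$. At a best fit,

$$E_pg_q=b(p,q;f,A)-b(p,q;f,\varnothing)=0.$$

A tilt by a function of $x_A$ does not change distributions conditional on $x_A$. Hence, for $h=E_q(f\mid x_A)$, the curve $q^{th}$ satisfies the equation in Lemma 1, and $q^{th}\in M$.

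Now let $h=E_{q^u}(f\mid x_A)$. Combining the two facts gives

$$q^{th}=\big((q^u)^{th}\big)^{-u}\in M.$$

This tilt leaves every generator of $W_A(q)$ unchanged. We can therefore apply the generators one after another and reach any linear combination of them. ∎

For $A\subsetneq N$ and $a\in X_A$, let $q_a$ be the distribution of $x_{N-A}$ conditional on $x_A=a$. A *factor* of $q_a$ is its marginal $\rho$ on one of its blocks, which I denote $C_\rho$. Two factors are equal if they have the same block and the same distribution. For each $\rho$ that is a factor of some $q_a$, define the *factor event*

$$S_\rho=\{a\in X_A:\rho\text{ is a factor of }q_a\}.$$

Say that $M$ has *property $F_k$* if $q^{t\mathbf 1_S}\in M$ whenever $q\in M$, $t\in\mathbb R$, and $S\subseteq X_A$ is a factor event of $q$ with $|A|\le k$.

**Lemma 3** *A $k$-unbiased model has property $F_k$.*

**Proof.** By Lemma 2, it suffices to show that $W_A(q)$ contains the indicator of each factor event. Let $\lambda\in\mathbb R^{X_A}$ be orthogonal to $W_A(q)$, and put $\lambda_\rho=\sum_{a\in S_\rho}\lambda(a)$. We need to show that $\lambda_\rho=0$.

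Fix $j\notin A$, and let $\rho$ range over the distinct factors with $j\in C_\rho$. Their events partition $X_A$. Introduce indeterminates $z_{i,s}$ for $i\notin A$ and $s\in X_i$, and define

$$P_\rho(z)=\sum_{x_{C_\rho}}\rho(x_{C_\rho})\prod_{i\in C_\rho}z_{i,x_i},\qquad \tilde P_\rho(z)=\sum_{x_{C_\rho}}x_j\,\rho(x_{C_\rho})\prod_{i\in C_\rho}z_{i,x_i}.$$

For positive $z$, the function $u(x)=\sum_{i\notin A}\log z_{i,x_i}$ is additive. For $a\in S_\rho$, we have $E_{q^u}(x_j\mid x_A=a)=\tilde P_\rho(z)/P_\rho(z)$. Orthogonality gives $\sum_\rho\lambda_\rho\tilde P_\rho/P_\rho=0$, or

$$\sum_\rho\lambda_\rho\tilde P_\rho\prod_{\rho'\ne\rho}P_{\rho'}=0.\tag{6}$$

Since (6) holds for all positive $z$, it is a polynomial identity.

Each $P_\rho$ is a prime of $\mathbb R[z]$. To see this, note that it is homogeneous of degree one in each group $(z_{i,s})_{s\in X_i}$, $i\in C_\rho$. If it were a product of two nonconstant polynomials, both would be homogeneous in each group, and each group would occur in exactly one of them. Comparing coefficients would give $\rho=\alpha(x_{C_1})\beta(x_{C_2})$ for a partition of $C_\rho$ into two nonempty sets. This is impossible, because $C_\rho$ is a block.

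Distinct factors give nonproportional polynomials, since $P_\rho$ determines $\rho$ and $P_\rho(1,\dots,1)=1$. Also, $P_\rho$ does not divide $\tilde P_\rho$: they have the same degree, and they are not proportional because $x_j$ is not constant. By (6), $P_\rho$ divides $\lambda_\rho\tilde P_\rho\prod_{\rho'\ne\rho}P_{\rho'}$. Hence $\lambda_\rho=0$. As $j$ was arbitrary, this covers every factor. ∎

**Lemma 4** *Let $2\le k<n$, and suppose that a model $M$ has property $F_k$. If $q\in M$ is irreducible, then $q^h\in M$ for every $h\in L_k$.*

**Proof.** A *contrast* is a linear functional of the form

$$\phi(g)=g(x)-g(y)-g(x')+g(y'),\qquad x,y,x',y'\in X.$$

There are finitely many contrasts, and they vanish on constants. The set of contrasts that vanish at $\log r$ determines the factor events of $r$. Indeed, it determines the links, and hence the blocks, of every $r_a$. And if $C$ is a block of both $r_a$ and $r_{a'}$, their factors on $C$ coincide exactly when they give the same probability ratios between values of $x_C$. This too is the vanishing of certain contrasts.

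Call a linear space $K\subseteq\mathbb R^X$ *free* if $q^h\in M$ for all $h\in K$. Call $h\in K$, and the belief $r=q^h$, *generic* if every contrast that vanishes at $\log q+h$ vanishes on all of $\log q+K$. The nongeneric points lie in finitely many proper affine subspaces of $K$, so the generic points are dense. All generic beliefs have the same factor events. For generic $r$, we have two facts.

- **(G1)** A contrast that is nonzero at $\log q$, or at some member of $K$, is nonzero at $\log r$.
- **(G2)** If $K$ is free and $S\subseteq X_A$ is a factor event of $r$ with $|A|\le k$, then $K+\mathbb R\mathbf 1_S$ is free.

The first follows from the definition. For the second, property $F_k$ gives $q^{h+t\mathbf 1_S}\in M$ for every generic $h$ and every $t$. Since $M$ is closed, this extends to all $h\in K$.

For each unordered pair $\{i,j\}$, choose a linear space $K_{ij}$ of functions of $(x_i,x_j)$, such that $K=\sum K_{ij}$ is free and $\sum\dim K_{ij}$ is as large as possible. Such a choice exists, because the zero spaces are feasible. Let $r$ be generic for $K$. By (G2) and maximality,

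$$\mathbf 1_S\in K_{ij}\quad\text{for every factor event }S\subseteq X_i\times X_j\text{ of }r.\tag{7}$$

Call $\{i,j\}$ *active* if $K_{ij}$ contains a nonadditive function. By (G1), an active pair has a nonzero log odds ratio under $r$ at every realization of the other variables. Also by (G1), every link of $q$ is a link of $r$. Thus, the graph of $r$ is connected.

*Step 1: Every pair is active.*

Suppose $\{i,j\}$ is inactive, and consider the factors for $A=\{i,j\}$. By (7), their events have additive indicators. If $\alpha$ and $\beta$ are both nonconstant, $\alpha(x_i)+\beta(x_j)$ takes at least three values. Therefore, each factor event is either of the form $Y\times X_j$ (type $i$), or of the form $X_i\times Y$ with $Y\ne X_j$ (type $j$).

Events of different types intersect. For each $m\notin\{i,j\}$, the events of the factors that involve $m$ are disjoint, so they all have the same type. Assign this type to $m$. Let $I$ consist of $i$ and the nodes of type $i$, and let $J=N-I$. We have

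$$r(x)=r(x_i,x_j)\prod_\rho\rho(x_{C_\rho})^{\mathbf 1_{S_\rho}(x_i,x_j)}.$$

Each term of type $i$ depends only on $x_I$, and each term of type $j$ only on $x_J$. Hence, no link of $r$ other than $\{i,j\}$ can join $I$ to $J$.

Because the graph of $r$ is connected, every inactive pair must therefore be a link whose removal disconnects the graph. Active pairs are links too, so the graph is complete. But a complete graph on $n\ge3$ nodes stays connected when one link is removed. Thus, there are no inactive pairs.

*Step 2: $K=L_2$.*

By Step 1, for $A=\{i,j\}$ each $r_a$ has a single block. The factor events are thus the classes of the equivalence relation on $X_i\times X_j$ under which $a\sim a'$ if $r_a=r_{a'}$. By (7), it is enough to show that these classes are singletons.

Say that $m\ne i$ *separates* $s,s'\in X_i$ if $g(s,\cdot)-g(s',\cdot)$ is a nonconstant function of $x_m$ for some $g\in K_{im}$. For distinct $i,j,m$, I make three observations.

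(a) *If $m$ separates $s$ and $s'$, then $(s,v)\not\sim(s',v')$ for all $v,v'\in X_j$.* Consider the contrast that compares the effect of a change in $x_m$ at $(s,v)$ with its effect at $(s',v')$, holding the remaining variables fixed. For a suitable change in $x_m$, it is nonzero at $g$. By (G1), it is nonzero at $\log r$.

(b) *No class contains a whole row $\{s\}\times X_j$.* The pair $\{j,m\}$ is active, so $m$ separates two values of $x_j$. Apply (a) with the roles of $i$ and $j$ exchanged.

(c) *If $j$ does not separate $s$ and $s'$, then $(s,v)\sim(s',v)$ for all $v\in X_j$.* For each class $S$, (7) implies that $\mathbf 1_S(s,\cdot)-\mathbf 1_S(s',\cdot)$ is constant. By (b), the constant cannot be $1$ or $-1$, so it is zero.

Now suppose that $j$ fails to separate two distinct values $s,s'\in X_i$. By (c), the function

$$\gamma(x_{-i})=\log r(s,x_{-i})-\log r(s',x_{-i})$$

depends only on $x_j$. Take $m\notin\{i,j\}$. By (a) and (c), $m$ does not separate $s$ and $s'$ either. Applying (c) to the pair $\{i,m\}$ shows that $\gamma$ depends only on $x_m$. Hence $\gamma$ is constant. By (G1), so is $\log q(s,\cdot)-\log q(s',\cdot)$. Then $s$ and $s'$ share a category under $q$, which contradicts irreducibility.

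Thus, every node separates every two values of every other variable. By (a), applied to $i$ or to $j$, all classes are singletons.

*Step 3: $L_k$ is free.*

Let $K'\supseteq L_2$ be a free space of maximal dimension, let $r$ be generic for $K'$, and let $|A|\le k$. Since $K'$ contains all functions of pairs, (G1) implies that every $r_a$ has a single block. If $a\ne a'$, choose $i\in A$ with $a_i\ne a'_i$, a node $m\notin A$ and a value $w\in X_m$. The function $\mathbf 1\{x_i=a_i,\,x_m=w\}$ lies in $K'$, and so (G1) gives $r_a\ne r_{a'}$.

Every singleton in $X_A$ is therefore a factor event. By (G2) and maximality, $K'$ contains all functions of $x_A$. ∎

**Completing the proof.** For $k=1$, every function of the form (3) is additive, and Lemma 2 gives (ii). Let $k\ge2$, so that $M$ has property $F_k$ by Lemma 3. Fix $q\in M$ and write (3) as $u+\sum_Bh^B$, where $u=\sum_iu_i$ and $h^B$ collects the terms with $A\subsetneq B$.

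A tilt by $h^B$ leaves the other blocks and their categories unchanged. We can therefore tilt one block at a time, and finally tilt by $u$ using Lemma 2. It suffices to show that the tilt of $q$ by a single $h^B$ is in $M$.

If $|B|=1$, then $h^B$ is constant. If $B=\{i,j\}$, the categories of $x_i$ are factor events for $A=\{i\}$, and likewise for $j$. Tilts by their indicators preserve blocks and categories, so repeated use of $F_k$ gives the claim.

Let $|B|\ge3$. For a full-support distribution $r$ of $c_B$, define its *lift*

$$\tilde r(x)=r(c_B)\,q(x_{N-B})\prod_{i\in B}q(x_i\mid c_i).$$

The set $M'=\{r:\tilde r\in M\}$ is closed, and by (2) it contains $q(c_B)$. This belief is irreducible, because by (2) a further independence or a further pooling of values would also hold under $q$.

The map $\rho(c_C)\mapsto\rho(c_C)\prod_{i\in C}q(x_i\mid c_i)$ is one-to-one, and it preserves both independence and dependence between groups of variables. Hence, for $A\subsetneq B$, every factor event of $r$, viewed as a subset of $X_A$, is a factor event of $\tilde r$. Lifting also commutes with tilts by functions of $c_A$. Therefore, $M'$ has property $F_{k'}$ for $k'=\min\{k,|B|-1\}\ge2$. By Lemma 4, $M'$ contains the tilt of $q(c_B)$ by $h^B$. Its lift is the tilt of $q$ by $h^B$. ∎

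### Proposition 2

The best fit of a perfect DAG has correct single-variable marginals (Spiegler (2020)), so its model is 1-unbiased. The best fit of a disjoint union of cliques is the product of the true clique marginals, so its model is $k$-unbiased for every $k$. This proves sufficiency.

For necessity, we may assume that hidden nodes have no parents. Linking the parents of a hidden node directly to its children, and deleting the links into it, preserves the observable model (Evans (2016)). In one direction, the hidden variable is replaced with the table of its responses to its parents. In the other, it relays its parents' values. We may also give each observed node a private hidden parent.

Join two observed nodes if they share a hidden parent, and call the resulting components *districts*. For a district $D$, let $\bar D$ consist of $D$ and its observed parents. Let $H(R)$ be the set of $q\in\Delta$ of the form

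$$q(x)\propto\prod_D\psi_D(x_{\bar D}),\qquad\psi_D>0.$$

This set is closed in $\Delta$. Summing over the hidden variables shows that $M(R)\subseteq H(R)$.

Call $R$ *stable* if $M(R)$ is closed under additive tilts for all ranges. By Theorem 1, this is equivalent to being 1-unbiased for all ranges.

*Step 1: If $R$ is stable, then $M(R)=H(R)$.*

Take $q\in H(R)$, scaled so that every $\psi_D\le1$. Enlarge the range of each observed node to $X_i\times\{0,1\}$, and call the second coordinate its *flag*. Consider the following process. Each hidden parent of a district $D$ independently draws a uniform *guess* from $X_{\bar D}$. Each $i\in D$ draws $x_i$ uniformly. It then checks whether the guesses of its hidden parents coincide, and whether they are right about $x_i$ and about the values of its observed parents. If so, it raises its flag with probability $\psi_D(\text{guess})^{1/|D|}$. Otherwise, the flag stays down.

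All flags in $D$ can be up only if every guess for $D$ equals $x_{\bar D}$. Thus, conditional on all flags being up, $x$ has distribution $q$.

Adding a little noise at each node shows that $M(R)$ is dense in $\bar M(R)$. By continuity, $\bar M(R)$ is closed under additive tilts. Tilt the observable distribution of the above process by $t$ times the number of raised flags, and let $t\to\infty$. In the limit, all flags are up and $x$ has distribution $q$. This limit belongs to $\bar M(R)$ for the enlarged ranges.

Take a process that factorizes according to $R$ and whose observable distribution is within $\varepsilon$ of this limit in total variation. Let every node behave as if its observed parents' flags were up, and then erase the flags. The new process factorizes according to $R$ on the original ranges. The two processes can be coupled to give the same $x$ whenever all the original flags are up, which has probability at least $1-\varepsilon$. The new distribution of $x$ is therefore within $2\varepsilon$ of $q$. Hence $q\in M(R)$.

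*Step 2: A stable DAG is equivalent to a perfect DAG on $N$.*

I use induction on $n$. The case $n=1$ is immediate. Let $i$ be an observed node without children. The model $M(R-i)$ is the set of marginals of members of $M(R)$, so $R-i$ is stable. By induction, $M(R-i)=M(R'')$ for a perfect DAG $R''$ on $N-\{i\}$.

Let $D$ be the district of $i$ in $R$, and let $T=\bar D-\{i\}$. In a member of $H(R)$, the variable $x_i$ appears only in $\psi_D$. Therefore, $q(x_i\mid x_{-i})=q(x_i\mid x_T)$. Replacing $\psi_D$ with $\kappa(x_i\mid x_T)\sum_{x_i}\psi_D$ changes this conditional distribution to any positive kernel $\kappa$, without changing $q(x_{-i})$. By Step 1, $M(R)=M(R')$, where $R'$ adds to $R''$ the node $i$ with parent set $T$.

For distinct $j,m\in T$, the belief proportional to $\exp(x_jx_m)$ is in $H(R)$. Its marginal on $x_{-i}$ is thus in $M(R'')$, and it links $j$ and $m$. In a perfect DAG, each node forms a clique with its parents, so only adjacent nodes can be linked. Hence, $T$ is a clique in $R''$, and $R'$ is perfect.

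*Step 3: Two signals.*

Suppose that $M(R')$ is 2-unbiased, and let every $X_i=\{0,1\}$. By Step 1, applied to $R'$, the model contains $q\propto\exp(\sum x_jx_m)$, where the sum is over adjacent pairs. The blocks of $q$ are the components of $R'$. In a block with more than one node, the categories are singletons.

If a component contained nonadjacent nodes $j$ and $m$, it would have at least three nodes. By Theorem 1, the tilt of $q$ by $x_jx_m$ would then be in $M(R')$. This tilt links nonadjacent nodes, a contradiction. ∎

### Proposition 3

The two implications proved in Section 3.2 carry over with $f=x_i$ and linear $u_i$. For the remaining one, apply Lemma 2 with $V$ the space of linear functions $\sum_it_ix_i$.

In the proof of Lemma 3, we now obtain (6) only at the points $z_{i,s}=e^{t_is}$. The left side of (6) is homogeneous in each group $(z_{i,s})_{s\in X_i}$. Under this substitution, a monomial with exponents $(m_{i,s})$ becomes

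$$\exp\Big(\sum_it_i\sum_sm_{i,s}\,s\Big).$$

Since each $X_i$ is incommensurate, the numbers $\sum_sm_{i,s}$ and $\sum_sm_{i,s}s$ determine $(m_{i,s})_s$. Distinct monomials in (6) therefore become distinct exponential functions of $t$, which are linearly independent. So (6) is again a polynomial identity, and $M$ has property $F_k$.

For $k\ge2$, the rest of the proof of Theorem 1 uses only $F_k$ and a final tilt by a member of $V$. ∎

### Proposition 4

Suppose the claim is false. Then there are $(k,1/\nu)$-unbiased models $M_\nu$, $\nu=1,2,\dots$, and distributions $p_\nu$ with best fits $q_\nu\in Q$ that violate the conclusion. Pass to a subsequence along which $q_\nu\to q\in Q$, $p_\nu\to p$ in the closed simplex, and the closures of the $M_\nu$ converge in Hausdorff distance to a compact set $\bar M$. Then $M=\bar M\cap\Delta$ is a model that contains $q$.

I claim that $M$ is $k$-unbiased. By the comment in Section 2, it suffices to consider $p'\in\Delta$ with a unique best fit $q'\in M$. Let $q'_\nu$ be a best fit to $p'$ in $M_\nu$. Since $q'$ is a limit of members of the $M_\nu$,

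$$\liminf_\nu E_{p'}\log q'_\nu\ge E_{p'}\log q'.$$

Every limit point of $(q'_\nu)$ therefore has full support and is a best fit in $M$. Hence $q'_\nu\to q'$, and by continuity the bias at $(p',q')$ is zero.

By Theorem 1, $q^{th}\in M$ for every $h\in L_k$ and every $t$. Each of these beliefs is a limit of members of the $M_\nu$. The optimality of $q_\nu$ thus yields $E_p\log q\ge E_p\log q^{th}$ for all $t$. The first-order condition gives $E_ph=E_qh$. So $p$ and $q$ have the same $k$-variable marginals, which contradicts the choice of $p_\nu$ and $q_\nu$. ∎
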